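# Pathwise oracle posterior concentration in indirect Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mildly ill-posed Gaussian sequence models we construct a proper hierarchical prior that depends neither on the noise level nor on the operator. On one event of high probability, its posterior satisfies an oracle inequality simultaneously for all small noise levels, all parameters in $\ell_2$ and all block-symmetric losses. The rate consists of a nonlinear oracle term and an iterated-logarithm term. The first is shown to be necessary for every such loss, and the second for Euclidean loss.

**Outline.** 1. Introduction. 2. Bayesian perspective. 3. Posterior consistency. 4. Adaptive Bayesian approach. Appendix: Proofs.

## 1 Introduction

### Motivation

An oracle concentration result usually concerns one noise level and one loss, and the prior is often tuned to that noise level. A Bayesian who accumulates data keeps the same prior and may inspect the posterior at any time. We ask which oracle rate can be guaranteed along the whole path of posteriors.

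### Indirect Gaussian sequence space model

We observe $X_j(t)=\lambda_j\theta^\circ_jt+W_j(t)$, $j\ge1$. Here the $W_j$ are independent Brownian motions, $\lambda$ is known, positive and bounded, and $\theta^\circ\in\ell_2$. At time $1/\varepsilon$ a sufficient statistic is $Y^\varepsilon=\varepsilon X(1/\varepsilon)$, that is,
$$Y^\varepsilon_j=\lambda_j\theta^\circ_j+\sqrt\varepsilon\,\xi^\varepsilon_j,\qquad \xi_j^\varepsilon=\sqrt\varepsilon\,W_j(1/\varepsilon)\sim\mathcal N(0,1).\tag{1}$$
Throughout, $0<\varepsilon\le1/6$ and $h_\varepsilon:=\log(1+|\log\varepsilon|)\ge1$. Priors are centred at zero, which a translation always achieves. Put
$$\Lambda_j=\lambda_j^{-2},\qquad \mathfrak b_m=\sum_{j>m}(\theta_j^\circ)^2,\qquad \Phi^\circ_\varepsilon=\min_{m\ge1}\Big[\mathfrak b_m\vee\varepsilon\sum_{j\le m}\Lambda_j\Big],$$
and let $m^\circ_\varepsilon$ be the smallest minimiser. We write [P] for the case $\lambda_j^2\asymp j^{-2a}$, $a>0$.

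### Posterior concentration rate

Theorem 4.2 of Johannes, Simoni & Schenk (2016), henceforth JSS, concerns a sieve prior that depends on $\varepsilon$ and $\lambda$. In case [P] it gives
$$\lim_{\varepsilon\to0}\mathbb E_{\theta^\circ}P_{\vartheta|Y^\varepsilon}\big(K^{-1}\Phi^\circ_\varepsilon\le\|\vartheta-\theta^\circ\|^2\le K\Phi^\circ_\varepsilon\big)=1.\tag{2}$$
It assumes that bias and variance are comparable at $m_\varepsilon^\circ$ and that $m^\circ_\varepsilon/|\log\varepsilon|\to\infty$. The constant $K$ depends on $\theta^\circ$.

The closest other results are the following.

- Belitser (2017) proves the upper bound of order $\Phi_\varepsilon^\circ$ at each fixed $\varepsilon$, uniformly on $\ell_2$, for an empirical Bayes posterior built from $\varepsilon$-dependent priors.
- In the direct model, Gao & Zhou (2016) obtain exact minimax $\ell_2$ rates with a prior free of $\varepsilon$. Hoffmann, Rousseau & Schmidt-Hieber (2015) obtain exact $L^2$ and $L^\infty$ rates with two different priors.
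- Knapik et al. (2016), Agapiou & Castillo (2024) and Agapiou, Castillo & Egels (2025, 2026) obtain minimax rates with fixed priors, up to logarithmic or slowly varying factors.
- Iterated-logarithm costs of optional stopping in parametric problems are studied by van der Pas & Grünwald (2018) and Kirichenko & Grünwald (2020).

Our main result, Theorem 4.2, improves the upper bound in (2) in four ways.

- **Pathwise validity.** It holds for all small $\varepsilon$ at once, hence almost surely and at data-dependent times. The prior is fixed, nothing is assumed on $\theta^\circ$, and the constant is free of $\theta^\circ$.
- **A smaller rate.** In case [P] the squared Euclidean rate is $O(\Phi_\varepsilon^\circ)$ as soon as $m^\circ_\varepsilon\gtrsim\log|\log\varepsilon|$. It can be smaller than $\Phi^\circ_\varepsilon$ by a power of $\varepsilon$, even under the assumptions of JSS.
- **All losses.** It covers every block-symmetric norm simultaneously, including the Besov sequence norms.
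- **Optimality.** Theorems 3.4 and 3.5 bound arbitrary procedures from below. They also show that pathwise optimality is incompatible with a uniform oracle inequality at each fixed $\varepsilon$. A second fixed prior attains the latter (Theorem 4.4).

Since our posterior can be faster than $\Phi^\circ_\varepsilon$, the lower bound in (2) cannot hold for it in general. We recover that bound, almost surely, for monotone parameters.

Several ingredients come from earlier work. The complexity $k\log(n/k)$ is that of Birgé & Massart (2001) and Abramovich et al. (2006). It was used in priors by Castillo & van der Vaart (2012) and in inverse problems by Johnstone & Paul (2014). Su & Candès (2016) use majorization to analyse SLOPE. Schmidt-Hieber (2015) truncates large coefficients to adapt in all $L^p$ at once, a role played here by bounded slabs. Our scales follow a discrete shock model in the manner of Marshall & Olkin (1967). Their mixing law near zero follows Robbins (1970) and yields a penalty of the Hannan & Quinn (1979) type.

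## 2 Bayesian perspective

### Hierarchical prior

For $l\ge0$ let $J_l=\{2^l,\dots,2^{l+1}-1\}$ and $n_l=2^l$. For $1\le k\le n_l$ set
$$\gamma_{l,k}^2=2+\log(n_l/k),\qquad c_l(k)=k\gamma_{l,k}^2,\qquad c_l(0)=0.$$
Fix $A\ge400$ and $g\in\{0,1\}$. Put $\beta=e^{3A}$, $\alpha=A/12$, $\kappa=A/200$ and
$$\psi(t)=(1\vee t)^{-1}\big(1+\log_+(1/t)\big)^{-gA},\qquad \varpi_l=e^{-2A^2c_l(1)}.$$
The blocks are a priori independent. In block $l$ draw independently:

- a scale $\tau\ge0$ with distribution function $F(t)=\exp\big(-\varpi_l\int_t^\infty\psi(u)\,du/u\big)$;
- i.i.d. subsets $S_0,S_1,\dots$ of $J_l$ with law $\mu(S)\propto e^{-Ac_l(|S|)}$;
- i.i.d. variables $\eta_j$, uniform on $[-1,1]$.

Then set
$$T_j=\min\{i:j\in S_i\},\qquad \tau_j=\tau\beta^{-T_j},\qquad \vartheta_j=\tau_j\eta_j .$$
We call $i$ a *stage*. Since $P(\tau>e^{-n_l})\le\varpi_l(n_l+1)$ is summable, the prior lives on $\ell_2$. Our main choice is $g=1$. Then $F$ has an atom at zero and prior draws have finite support.

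### Posterior distribution

The posterior $P_{\vartheta|Y^\varepsilon}$ is the product of the blockwise posteriors given by Bayes' formula. It is therefore defined for every data sequence. Write $Z_j=Y_j^\varepsilon/\lambda_j$ and $s_j=(\varepsilon\Lambda_j)^{1/2}$. Given the data and the scales, the $\vartheta_j$ are independent, with laws $\mathcal N(Z_j,s_j^2)$ conditioned on $[-\tau_j,\tau_j]$. If $\tau_j=0$, then $\vartheta_j=0$.

**Assumption A.1.** *$\Lambda_1=1$, and there is $\rho\ge1$ such that $\Lambda_j\le\rho^2\Lambda_i$ whenever $1/2\le i/j\le2$.*

This assumption is in force throughout. It covers [P] and the direct model. With $\sigma_l=\min_{j\in J_l}s_j$ it gives
$$\sigma_l\le s_j\le\rho\sigma_l\quad(j\in J_l),\qquad \rho^{-l-1}\sqrt\varepsilon\le\sigma_l\le\rho^l\sqrt\varepsilon.\tag{3}$$
Unless stated otherwise, $C$ and $K$ depend only on $A$ and $\rho$, and on $\lambda$ when [P] is assumed.

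## 3 Posterior consistency

### Non-asymptotic posterior tail bounds

For a finite vector $x$, let $x_1^*\ge x_2^*\ge\dots$ be its ordered absolute values, and put
$$\|x\|_{(k)}=\sum_{i\le k}x_i^*,\qquad\|x\|_{[k]}^2=\sum_{i\le k}(x^*_i)^2.$$
Write $x\prec y$ if $\|x\|_{(k)}\le\|y\|_{(k)}$ for all $k$. The restriction of a sequence $x$ to $J_l$ is $x^{(l)}$. Set $h=gh_\varepsilon$.

**Proposition 3.1.** *For all data, all $l$, all $1\le k\le n_l$ and all $y\ge0$,*
$$P_{\vartheta|Y^\varepsilon}\big(\|(\vartheta-Z)^{(l)}\|_{[k]}^2>C\sigma_l^2(c_l(k)+h+y)\big)\le e^{-y}.$$

Define the *oracle profile* $\omega=\omega_\varepsilon(\theta^\circ)$ blockwise by
$$\omega^{(l)}_k=(\theta^{\circ(l)})^*_k\wedge\sigma_l\gamma_{l,k},\qquad1\le k\le n_l.$$
Let $\mathcal C_l$ be the set of vectors $x+y$ with
$$x\prec\omega^{(l)}+\sigma_le^{-n_l}\mathbf 1,\qquad\|y\|^2\le\sigma_l^2h\,\mathbb 1\{h>c_l(1)\}.$$
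The noise enters the next two bounds only through the condition
$$\|(\xi^\varepsilon)^{(l)}\|_{[k]}^2\le\alpha\,(c_l(k)+h)\quad\text{for all }k\le n_l.\tag{4}$$

**Proposition 3.2.** *If (4) holds in block $l$, then*
$$P_{\vartheta|Y^\varepsilon}\big((\vartheta-\theta^\circ)^{(l)}\notin C\,\mathcal C_l\big)\le C(n_le^h)^{-\kappa}.$$

**Proposition 3.3.** *Let $g=1$. If (4) holds in block $l$ and $\|\theta^{\circ(l)}\|^2\le\sigma_l^2h$, then*
$$P_{\vartheta|Y^\varepsilon}(\vartheta^{(l)}\ne0)\le C(n_le^h)^{-\kappa}.$$

### Oracle concentration rate

A *block-symmetric loss* is a seminorm $N$ on finitely supported sequences that is invariant under sign changes and under permutations within blocks. We extend it by $N(x)=\sup_mN((x_j\mathbb 1_{j\le m})_j)$. Define
$$\zeta_l=\big(\|\theta^{\circ(l)}\|\wedge\sigma_l\sqrt{h_\varepsilon}\big)\,\mathbb 1\{h_\varepsilon>c_l(1)\},\qquad\Delta_\varepsilon=\sum_l\zeta_l^2,$$
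$$\Psi_\varepsilon(\theta^\circ,N)=N(\omega)+\sup\{N(y):\|y^{(l)}\|\le\zeta_l\text{ for all }l\}.\tag{5}$$
For Euclidean loss, $\Psi_\varepsilon=\|\omega\|+\Delta_\varepsilon^{1/2}$.

To compare with $\Phi_\varepsilon^\circ$, assume [P] and fix $m$. Blocks with $2^l>m$ contribute at most $2\mathfrak b_m$ to $\|\omega\|^2+\Delta_\varepsilon$. Each other block contributes at most $4n_l\sigma_l^2$ to $\|\omega\|^2$ and at most $h_\varepsilon\sigma_l^2$ to $\Delta_\varepsilon$. Hence
$$\|\omega\|^2\le C\Phi_\varepsilon^\circ,\qquad\|\omega\|^2+\Delta_\varepsilon\le C\min_m\big[\mathfrak b_m+\varepsilon m^{2a}(m+h_\varepsilon)\big]\le C\Phi^\circ_\varepsilon\Big(1+\frac{h_\varepsilon}{m_\varepsilon^\circ}\Big).\tag{6}$$

### Minimax lower bounds

Let $\mathcal H(\theta^\circ)$ be the set of $\theta$ with $(\theta^{(l)})_k^*\le(\theta^{\circ(l)})_k^*$ for all $l,k$. On this set the rate (5) is largest at $\theta^\circ$. A *procedure* is a Markov kernel $Q_\varepsilon(\cdot\,|Y^\varepsilon)$. Examples are the posterior of any prior and the point mass at any estimator.

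**Theorem 3.4 (Necessity of the oracle term).** *For all $\varepsilon$, $\theta^\circ$ and $N$ with $N(\omega)<\infty$, every procedure satisfies*
$$\sup_{\theta\in\mathcal H(\theta^\circ)}\mathbb E_\theta Q_\varepsilon\big(N(\cdot-\theta)\ge N(\omega_\varepsilon(\theta^\circ))/448\,\big|\,Y^\varepsilon\big)\ge1/14.$$

The second term is forced on any procedure that obeys an iterated-logarithm bound at the single point $\theta=0$.

**Theorem 3.5 (Necessity of the iterated-logarithm term).** *Assume [P] and let $\varepsilon_i=4^{-i}$, $i\ge2$. Suppose that for some $\Gamma<\infty$, with positive probability under $\theta=0$,*
$$Q_{\varepsilon_i}\big(\|\cdot\|^2\le\Gamma\varepsilon_ih_{\varepsilon_i}\,\big|\,Y^{\varepsilon_i}\big)\ge1/2\quad\text{for all large }i.$$
*Then there is a set $\mathcal I\subset\mathbb N$ with $\sum_{i\notin\mathcal I}1/i<\infty$ such that the following hold along $\varepsilon=\varepsilon_i$, $i\in\mathcal I$.*

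*(i) For every $\theta^\circ$ with infinite support,*
$$\liminf\sup_{\theta\in\mathcal H(\theta^\circ)}\mathbb E_\theta Q_\varepsilon\big(\|\cdot-\theta\|^2\ge\Delta_\varepsilon(\theta^\circ)/C\,\big|\,Y^\varepsilon\big)\ge1/2.$$

*(ii) There are parameters $\theta^\varepsilon$ with $\Phi^\circ_\varepsilon(\theta^\varepsilon)=O(\varepsilon)$ and*
$$\liminf\mathbb E_{\theta^\varepsilon}Q_\varepsilon\big(\|\cdot-\theta^\varepsilon\|^2\ge\varepsilon h_\varepsilon\,\big|\,Y^\varepsilon\big)\ge1/2.$$

Part (ii) is a pathwise relative of the conflict between AIC and BIC found by Yang (2005). The proof uses the constrained-risk argument of Brown & Low (1996).

## 4 Adaptive Bayesian approach

**Lemma 4.1.** *For fixed $\varepsilon$ and $l$, condition (4) fails with probability at most $(n_le^h)^{-\kappa}$. If $g=1$, the probability that it fails for some $l$ and some $\varepsilon\le\varepsilon_\circ$ is at most $C|\log\varepsilon_\circ|^{-\kappa}$.*

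**Theorem 4.2 (Pathwise oracle posterior concentration rate).** *Let $g=1$. There is $K=K(A,\rho)$ with the following property. For every $\varepsilon_\circ\le1/6$ there is an event, determined by $(W_j)$ alone and of probability at least $1-K|\log\varepsilon_\circ|^{-\kappa}$, on which for all $\varepsilon\le\varepsilon_\circ$ and all $\theta^\circ\in\ell_2$*
$$P_{\vartheta|Y^\varepsilon}\Big(N(\vartheta-\theta^\circ)\le K\,\Psi_\varepsilon(\theta^\circ,N)\ \text{ for every block-symmetric loss }N\Big)\ge1-K|\log\varepsilon|^{-\kappa}.$$

For a positive sequence $\mathfrak a_j\downarrow0$ let $\Theta^r_{\mathfrak a}=\{\theta:\sum_j\theta_j^2/\mathfrak a_j\le r\}$. Define $\Phi_\varepsilon^\star$ and $m_\varepsilon^\star$ like $\Phi_\varepsilon^\circ$ and $m_\varepsilon^\circ$, with $\mathfrak a_m$ in place of $\mathfrak b_m$.

**Corollary 4.3 (Almost sure oracle and minimax rates).** *Assume [P] and $g=1$. Each of the following holds almost surely as $\varepsilon\to0$.*

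*(i) If $h_\varepsilon=O(m^\circ_\varepsilon)$, then $P_{\vartheta|Y^\varepsilon}(\|\vartheta-\theta^\circ\|^2\le K\Phi^\circ_\varepsilon)\to1$.*

*(ii) If $h_\varepsilon=o(m^\circ_\varepsilon)$ and $|\theta_j^\circ|$ is non-increasing, then*
$$P_{\vartheta|Y^\varepsilon}\big(K^{-1}\Phi_\varepsilon^\circ\le\|\vartheta-\theta^\circ\|^2\le K\Phi^\circ_\varepsilon\big)\to1.$$

*(iii) If $h_\varepsilon=O(m_\varepsilon^\star)$, then $\inf_{\theta^\circ\in\Theta^r_{\mathfrak a}}P_{\vartheta|Y^\varepsilon}(\|\vartheta-\theta^\circ\|^2\le K(1\vee r)\Phi^\star_\varepsilon)\to1$.*

*In (i) and (iii), $K$ also depends on the constant in the $O(\cdot)$.*

Part (iii) removes the diverging factor $K_\varepsilon$ from Theorem 4.4(ii) of JSS. At a fixed noise level, the choice $g=0$ removes the iterated logarithm as well.

**Theorem 4.4 (Fixed noise level).** *Let $g=0$ and $L\in\mathbb N$. Let $v^L$ equal $\sigma_l\sqrt L$ on $J_l$ for $l<L$, and $\sigma_le^{-n_l}$ on $J_l$ for $l\ge L$. For all $\varepsilon$ and $\theta^\circ$,*
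$$\mathbb E_{\theta^\circ}P_{\vartheta|Y^\varepsilon}\big(N(\vartheta-\theta^\circ)\le KN(\omega+v^L)\text{ for every }N\big)\ge1-K2^{-L}.$$

Here $\|v^L\|^2\le C_L\varepsilon$. In case [P], $\|\omega\|^2/\varepsilon\to\infty$ whenever $\theta^\circ$ has infinite support. By (6), the upper bound in (2) then holds with no condition on $m_\varepsilon^\circ$. By Theorem 3.5(ii), no procedure satisfies the conclusions of both Theorems 4.2 and 4.4 in case [P].

### Data-driven Bayesian estimation

**Theorem 4.5 (Oracle Bayes estimator).** *Suppose $2^{\kappa/2}>2\rho^2$. For all $\varepsilon$ and $\theta^\circ$, the posterior mean $\widehat\theta$ satisfies*
$$\mathbb E_{\theta^\circ}\|\widehat\theta-\theta^\circ\|^2\le K\big(\|\omega\|^2+g\Delta_\varepsilon+\varepsilon\big).$$

**Typical parameters in case [P].**

- *Lacunary.* Let $\theta^\circ_{2^l}=2^{-lp}$ with $p>0$, and let the other coordinates vanish. The assumptions of JSS hold, and their posterior has exact rate $\Phi^\circ_\varepsilon\asymp\varepsilon^{2p/(2p+2a+1)}$. Ours has $\Psi_\varepsilon^2\asymp(\varepsilon|\log\varepsilon|)^{2p/(2p+2a)}$.
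- *Very smooth.* Let $\theta^\circ_j=\exp(-j^p)$ with $p\ge1$. Then $m_\varepsilon^\circ\asymp|\log\varepsilon|^{1/p}$, which JSS exclude. Corollary 4.3(ii) applies.
- *Hölder.* Let $|\theta^\circ_j|\lesssim j^{-p-1/2}$ with $p>0$, and $N_q(x)=\sum_l2^{l(1/2-1/q)}\|x^{(l)}\|_q$. Then $\Psi_\varepsilon\lesssim\varepsilon^{p/(2p+2a+1)}$ for each $1\le q<\infty$, and $\Psi_\varepsilon\lesssim(\varepsilon|\log\varepsilon|)^{p/(2p+2a+1)}$ for $q=\infty$.

**Remark.** Only blocks with $l<h_\varepsilon/\log2$ enter the second term of (5). If $N(\mathbf 1_{J_l})$ grows at most geometrically, that term is at most $\sqrt\varepsilon$ times a power of $|\log\varepsilon|$. For all slower rates, Theorem 3.4 alone shows that $\Psi_\varepsilon$ is optimal. In the remaining, nearly parametric range we prove optimality only for Euclidean loss in case [P]. The constants are very large, and we make no claim about computation or about severely ill-posed operators.

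## Appendix: Proofs

### Preliminaries

Until the proof of Lemma 4.1 we work in one block. We drop $l$ and $\varepsilon$, and write $\theta$ for $\theta^{\circ(l)}$.

The function $c(x)=x(2+\log(n/x))$ is increasing, concave and subadditive on $[0,n]$, with $c'(x)=1+\log(n/x)$. Moreover
$$\binom nk\le e^{c(k)-k},\qquad\sum_{i\le k}\gamma_i^2\le2c(k),\qquad\sum_{2^d\le k}c(2^d)\le4c(k).$$
The last bound follows from $c(2x)\ge\frac43c(x)$. The first gives $\sum_{S\neq\emptyset}e^{-(A-\alpha)c(|S|)}\le1$, so
$$\mu(\emptyset)\ge\tfrac12,\qquad1-\mu(\emptyset)\ge\tfrac12e^{-Ac(1)},\qquad\mathbb E_\mu e^{\alpha c(|S|)}\le2.\tag{7}$$

If $\|x\|_{[m]}^2\le b^2(c(m)+h)$ for all $m$, then for every $k$
$$\sum_{i\le k}(x_i^*-b\gamma_k)_+^2\le b^2(k+h).\tag{8}$$
Indeed, if exactly $m\ge1$ terms are positive, the sum is at most $\|x\|^2_{[m]}-mb^2\gamma_k^2\le b^2(m\log(k/m)+h)$.

**Lemma A.** *For $t\ge0$, let $f_t$ be the density of $t\eta+s\xi$, where $\eta$ is uniform on $[-1,1]$ and $\xi$ is an independent standard normal variable. Then:*

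*(a) $f_t(z+v)\le(t'/t)f_{t'}(z)$ if $t>0$ and $t'\ge t+|v|$.*

*(b) If $t\le t'$, then $f_t\le e^{t'^2/2s^2}f_{t'}$. If also $t'\ge s$, then $f_t\le2(t'/s)f_{t'}$.*

*(c) $f_t(z)\le e\,\frac{t'\vee s}{t\vee s}\,e^{z^2/2s^2}f_{t'}(z)$ for all $t,t'\ge0$.*

*(d) $f_t(z)\le e^2(t'/t)\,e^{(|z|-t')_+^2/s^2}f_{t'}(z)$ if $t>0$ and $t'\ge s$.*

*(e) $f_t(z)\le\exp\big((1\wedge t^2/s^2)\,z^2/2s^2\big)f_0(z)$.*

*Proof.* We use the two representations
$$f_t(z)=\frac{P(|z-s\xi|\le t)}{2t}=f_0(z)\,\mathbb E\big[\cosh(zt\eta/s^2)\,e^{-t^2\eta^2/2s^2}\big].$$
The first gives (a). The second gives the first part of (b). For the second part, use (a), after comparing $f_t$ with $f_s$ if $t<s$.

They also give
$$(2\pi e)^{-1/2}(t\vee s)^{-1}e^{-z^2/2s^2}\le f_t(z)\le\tfrac12(t\vee s)^{-1},$$
and (c) follows. For (d), note that $[-t',t']$ contains an interval of length $s$ lying within distance $(|z|-t')_++s$ of $z$. So $2t'f_{t'}(z)\ge e^{-2}e^{-(|z|-t')_+^2/s^2}$. Finally, (e) follows from $\cosh x\le e^{x^2/2}$ and $f_t\le f_0(0)$. ∎

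Below, $f_t(z_j)$ is always taken with $s=s_j$. Let
$$M_\tau(z)=\mathbb E\prod_jf_{\tau\beta^{-T_j}}(z_j),\qquad M=\int_{[0,\infty)} M_\tau\,dF(\tau),\qquad M_{>b}=\int_{(b,\infty)}M_\tau\,dF(\tau).$$
Thus $M$ is the marginal density of $Z$. Since $t^2F'(t)=\varpi\,t\psi(t)F(t)$ is non-decreasing,
$$\int_{(b,\infty)}M_{u\tau}\,dF(\tau)\le u\,M_{>ub}\qquad(u\ge1,\ b>0).\tag{9}$$

### Proof of Proposition 3.1

We first bound $M(z+v)/M(z)$ for sparse shifts $v$.

*Step 1: discarding small $\tau$.* Let $b=\sigma/(2\sqrt n)$. Lemma A(b) gives $M_\tau\le e^{1/2}M_{\tau'}$ for $\tau\le b<\tau'\le2b$. By (3),
$$\frac{F(2b)-F(b)}{F(b)}\ge\varpi\int_b^{2b}\psi(u)\frac{du}u\ge e^{-C(c(1)+h)}.$$
Hence $M\le e^{C(c(1)+h)}M_{>b}$.

Requiring the first $i$ sets to be empty shows that $M_\tau\le2^iM_{\tau\beta^i}$. By (9), $M_{>b}\le\beta^{2i}M_{>\beta^ib}$. Therefore
$$M\le e^{C(c(1)+h)}(B/\sigma)^2M_{>B}\qquad\text{for all }B\ge\sigma.\tag{10}$$

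*Step 2: bounded shifts.* Let $v$ be supported on a set $S$ of size $k$, with $\|v\|_\infty\le\rho\sigma t$ and $t\ge1$. Put $\delta=k/n$ and $L=\rho\sigma t/\delta$, and let $B\ge L$.

For $\tau>B$ choose the stage $i$ with $\tau\beta^{-i}\in[L,\beta L)$, and replace $S_i$ by $S_i\cup S$. This map is at most $2^k$-to-one. It lowers $\mu(S_i)$ by a factor of at most $e^{Ac(k)}$. By Lemma A(b), it lowers the likelihood by a factor of at most $(2\beta L/\sigma)^k$. Thus
$$M_\tau(z+v)\le e^{Ac(k)}(4\beta L/\sigma)^k\,\mathbb E\Big[\mathbb 1\{\min_{j\in S}\tau_j\ge L\}\prod_jf_{\tau_j}(z_j+v_j)\Big].$$
On the event in the indicator, $\delta\tau_j\ge|v_j|$ for every $j$. By Lemma A(a), the expectation is at most $(1+\delta)^nM_{(1+\delta)\tau}(z)$. Integrating and using (9) gives
$$M_{>B}(z+v)\le e^{Cc(k)}t^k\,M_{>B}(z).\tag{11}$$

*Step 3: Euclidean shifts.* Let $v$ have at most $k$ non-zero entries, with $\|v\|\le\rho\sigma t$ and $t^2\ge k$. For $2^d\le k$, the entries with ranks in $[2^d,2^{d+1})$ number at most $2^d$. They are bounded by $\rho\sigma t_d$, where $t_d=t2^{-d/2}\ge1$.

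Apply (10) once with $B=\rho\sigma tn$, and then (11) to each group in turn. Since $2\log t_d\le t^2/k+\log(n/2^d)$, we have $\sum_d2^d\log t_d\le t^2+2c(k)$. This gives
$$M(z+v)\le e^{C(c(k)+h)+2t^2}M(z).$$

*Step 4: Chernoff bound.* Bayes' formula yields the classical identity
$$\mathbb E\Big[\exp\sum_j\frac{v_j(\vartheta_j-z_j)}{s_j^2}\,\Big|\,Z=z\Big]=\exp\Big(\sum_j\frac{v_j^2}{2s_j^2}\Big)\frac{M(z+v)}{M(z)}.$$
For a unit vector $w$ with at most $k$ non-zero entries, take $v_j=tw_js_j^2/(\rho\sigma)$. Markov's inequality gives
$$P\big(\langle w,\vartheta-z\rangle>4\rho\sigma t\mid z\big)\le e^{C(c(k)+h)-t^2}.$$
Take a union bound over all supports and, for each support, over a $\frac12$-net of the unit sphere with at most $5^k$ points. Then
$$P\big(\|\vartheta-z\|_{[k]}>8\rho\sigma t\mid z\big)\le e^{C'(c(k)+h)-t^2}$$
with $C'\ge1$. Choose $t^2=C'(c(k)+h)+y$. ∎

### Proof of Proposition 3.2

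Call $k\in\{0,\dots,n-1\}$ *admissible* if $\theta^*_{k+1}\le\sigma\gamma_{k+1}$. With $\max\emptyset=0$, define
$$k_0=\max\{k\le n:\theta_k^*>\sigma\gamma_k\},\quad k_h=\max\{k\le n:c(k)<h\},\quad k_*=k_0\vee k_h,\quad k_1=n\wedge\lceil h\vee1\rceil.$$
For admissible $k$, let $D_k$ index $k$ largest entries of $|\theta|$, and put
$$H_k=(1+\rho\sqrt A)(\theta^*_{k+1}\vee\sigma),\quad I_k=\min\{i\ge0:\tau\beta^{-i}<\beta H_k\},\quad V_k=\{j\notin D_k:T_j<I_k\}.$$
Outside $D_k\cup V_k$ we have $|\vartheta_j|<\beta H_k$.

**Lemma B.** *Assume (4). Let $k\ge k_h$ be admissible, and suppose that at least one of the following holds:*
$$h\le c(1),\qquad k\ge k_0,\qquad k\ge h,\qquad\theta^*_{k+1}\le\sigma\gamma_{k_1}.\tag{12}$$
*Then $P(|V_k|>k\mid Z)\le n(ne^h)^{-A/16}$. If $k\ge k_0$, the same bound holds for $P(|S_{I_k+d}\setminus D_k|>k\mid Z)$, for each $d\ge0$.*

*Proof.* Drop the index $k$ and put $E_i=S_i\setminus D$. Fix $\nu$ with $k<\nu\le n-k$; then $c(\nu)\ge h$. It suffices to bound the probability of cardinality exactly $\nu$ by $(ne^h)^{-A/16}$.

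Let $q=e^{-Ac'(k+\nu)}$. Since $k+\nu\le n\wedge2\nu$,
$$c'(k+\nu)\ge1\vee(\gamma_\nu^2-2)\ge\gamma_\nu^2/3.\tag{13}$$
By concavity, $\mu(S_i)\le q^{|E_i|}\mu(S_i\cap D)$ whenever $|E_i|\le\nu$.

If $I=0$, then $V$ is empty. So assume $I\ge1$. Then $t:=\tau\beta^{-I}\ge H\ge\rho\sigma$. Condition on $Z$, on $\tau$, on $S_i\cap D$ for $i\le I$, and on $S_i$ for $i>I$. The law of $(E_0,\dots,E_I)$ then has weights
$$w(E_0,\dots,E_I)=\prod_{i\le I}\mu(S_i)\prod_{j\notin D}f_{\tau_j}(Z_j).$$
Write $w_0(U)=w(\emptyset,\dots,\emptyset,U)$. The normalising constant is at least $\sum_Uw_0(U)$.

Given $V$, the sets $E_0,\dots,E_{I-1}$ are determined by the non-empty patterns $P_j=\{i<I:j\in E_i\}$, $j\in V$. We have $t/\tau_j=\beta^{-(I-\min P_j)}$, so
$$\sum_{P_j}q^{|P_j|}\,\frac t{\tau_j}\le\sum_{d\ge1}q(1+q)^{d-1}\beta^{-d}\le\frac{2q}\beta.\tag{14}$$

*Case 1: $\sum_{i=k+1}^{k+\nu}(\theta_i^*)^2\le4\sigma^2c(\nu)$.* This always holds if $k\ge k_0$. By (4), every set $V\subset D^c$ of size $\nu$ satisfies
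$$\sum_{j\in V}Z_j^2/2s_j^2\le(4+2\alpha)c(\nu).\tag{15}$$
Compare a configuration having $|V|=\nu$ with $w_0(E_I)$. Only the scales on $V$ change, and they become at most $t$. By Lemma A(c), the likelihood ratio is at most $\prod_{j\in V}e(t/\tau_j)e^{Z_j^2/2s_j^2}$. Summing over the patterns and over $V$, and using (13)–(15), we bound the conditional probability of $|V|=\nu$ by
$$\binom n\nu e^\nu(2q/\beta)^\nu e^{(4+2\alpha)c(\nu)}\le e^{(5+2\alpha-A/3)c(\nu)}\le e^{-Ac(\nu)/8}.$$
This suffices, because $c(\nu)\ge(h+\log n)/2$.

*Case 2: the reverse strict inequality holds.* Then $2\sigma\gamma_\nu<\theta^*_{k+1}\le\sigma\gamma_1$, which implies $\nu>e^{3/2}n^{3/4}\ge c(1)$.

We also have $\nu\ge h$. This is clear under the first and third conditions in (12). The second excludes Case 2. The fourth gives $\nu>k_1$, which forces $k_1<n$ and so $k_1\ge h$.

Compare the configuration with $w_0(U)$, where $U=E_I\cup V$ and $m=|U|$. Only the scales on $V$ change, and they become exactly $t$. By the choice of $H$,
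$$(|Z_j|-t)_+/s_j\le(|\xi_j|-\sqrt\alpha\,\gamma_\nu)_+\qquad(j\notin D).$$
By Lemma A(d), (4) and (8), the likelihood ratio is at most $e^{(2+2\alpha)\nu}\prod_{j\in V}t/\tau_j$.

At stage $I$, concavity bounds the prior ratio by $e^{A(c(m)-c(m-\nu))}\le e^{A\nu\gamma_m^2}$. By (13), $qe^{A\gamma_m^2}\le(e^2\nu/m)^A$. Each $U$ arises from at most $(2em/\nu)^\nu$ pairs $(V,E_I)$. Using (14), the configurations with $|V|=\nu$ that are compared with $w_0(U)$ have total weight at most
$$w_0(U)\Big[\frac{2em}\nu\Big(\frac{e^2\nu}m\Big)^Ae^{2+2\alpha}\frac2\beta\Big]^\nu\le w_0(U)\big[4e^{3-5A/6}\big]^\nu\le w_0(U)\,e^{-A\nu/2}.$$
This suffices, because $\nu\ge(h+\log n)/2$.

For the last assertion, condition on $Z$, on $\tau$ and on all set variables except $E_{I+d}$. Compare with $E_{I+d}=\emptyset$. This change can only lower the scales, and only those on $E_{I+d}$. Lemma A(c) and (15) bound the probability of $|E_{I+d}|=\nu$ by $\binom n\nu e^\nu q^\nu e^{(4+2\alpha)c(\nu)}$. We conclude as in Case 1. ∎

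We now prove the proposition. Let $x=\vartheta-\theta$. By (4) and Proposition 3.1 with $y=A(c(k)+h)$,
$$\|x\|_{[k]}^2\le C_1^2\sigma^2(c(k)+h)\quad\text{for all }k,\tag{16}$$
except with posterior probability $n(ne^h)^{-A}$. We work on the event on which, in addition:

- $|V_k|\le k$ for every $k$ covered by Lemma B;
- if $k_*<n$, then $|S_{I_{k_*}+d}\setminus D_{k_*}|\le k_*$ for $0\le d\le n$.

Its complement has posterior probability at most $4n^2(ne^h)^{-A/16}\le4(ne^h)^{-\kappa}$.

The set $\mathcal C$ is convex and invariant under signs and permutations. It is therefore also stable under decreasing absolute values. So it suffices to treat the following parts of $x$ separately.

*The $2k_*$ largest errors.* Set $x_i^*=0$ for $i>n$. Since $x^*_{2k+2}\le x^*_{2k+1}$, we need only show that $(x^*_{2k+1})_{0\le k<k_*}$, padded with zeros, lies in $C\mathcal C$.

Entries with $k<k_h$ exist only if $h>c(1)$. By (16), their squares sum to at most $C\sigma^2h$.

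The other indices satisfy $k_h\le k<k_0$. For them $\omega_{k+1}\ge\omega_{k_0}\ge\sigma$, and (16) gives $x^*_{k+1}\le C\sigma\gamma_{k+1}$. There are three possibilities.

- If $k$ is not admissible, then $x^*_{2k+1}\le C\sigma\gamma_{k+1}=C\omega_{k+1}$.
- If $k$ is admissible and (12) holds, then $|D_k\cup V_k|\le2k$. So $x^*_{2k+1}\le\beta H_k+\theta^*_{k+1}\le C\omega_{k+1}$.
- Otherwise $h>c(1)$, $k+1\le k_1$ and $\omega_{k+1}>\sigma\gamma_{k_1}$. Then $x^*_{2k+1}\le C_1\omega_{k+1}+(x^*_{k+1}-C_1\sigma\gamma_{k_1})_+$. By (8) and (16), the squares of the last terms sum to at most $C\sigma^2h$.

This proves the claim. It also finishes the proof if $k_*=n$.

*The remaining errors.* Let $k=k_*<n$. Since $|D_k\cup V_k|\le2k_*$, the previous step covers $x$ on $D_k\cup V_k$. On the complement, the ordered values of $|\theta_j|$ are dominated by $\omega$. It remains to treat $\vartheta$ there.

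The vector with $k_*$ entries equal to $H_k$, and zeros elsewhere, lies in $C\mathcal C$. If $k_*=k_0\ge1$, this follows from $H_k\le C\omega_{k_0}$. If $k_*=k_h\ge1$, it follows from $k_*H_k^2\le C\sigma^2c(k_h)\le C\sigma^2h$.

For $0\le d\le n$, at most $k_*$ of the remaining coordinates have $T_j=I_k+d$. They satisfy $|\vartheta_j|\le\beta^{1-d}H_k$. Summing the geometric series shows that together they form an element of $C\mathcal C$. All later coordinates satisfy $|\vartheta_j|\le H_k\beta^{-n}\le C\sigma e^{-n}$. ∎

### Proof of Proposition 3.3

By (4) and the bound on $\|\theta\|$, every set $S$ satisfies
$$\sum_{j\in S}Z_j^2/2s_j^2\le(\alpha+1)h+\alpha c(|S|).$$
Fix $\tau>0$. Let $I$ be the first stage with $\tau\beta^{-I}\le\sigma$, and let $T=\min_jT_j$. Apply the last display to $\bigcup_{i<I}S_i$ and to each $S_{I+d}$. Lemma A(e) and subadditivity give
$$\prod_j\frac{f_{\tau_j}(Z_j)}{f_0(Z_j)}\le e^{3(\alpha+1)h}\exp\Big(\alpha\sum_{i<I}c(|S_i|)+\alpha\sum_{d\ge0}\beta^{-2d}c(|S_{I+d}|)\Big).$$
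If $T<I$, use Lemma A(c) instead for one coordinate of $S_T$. This multiplies the bound by $e\rho\beta^{T+1-I}$.

Take expectations over the sets. By (7) and Jensen's inequality, the stages from $I$ on contribute a factor of at most $4$. The earlier stages contribute at most
$$\mu(\emptyset)^I+\sum_{i<I}\mu(\emptyset)^i\,2^{I-i}\,e\rho\beta^{i+1-I}\le C\mu(\emptyset)^I.$$
By (7) and $e^{-u}\le Cu^{-A}$,
$$\mu(\emptyset)^I\le Ce^{A^2c(1)}\big(1+\log_+(\tau/\sigma)\big)^{-A}.$$
Since $F(0)\ge\frac12$ and $F'(\tau)\le\varpi\psi(\tau)/\tau$, we obtain
$$P(\tau>0\mid Z)\le Ce^{3(\alpha+1)h-A^2c(1)}\int_0^\infty\big(1+\log_+(\tau/\sigma)\big)^{-A}\psi(\tau)\frac{d\tau}\tau.$$
The integral is at most $C(1+\log_+(1/\sigma))^{1-A}$. For $\sigma\ge1$ this holds because $\int\psi(\tau)\,d\tau/\tau\le2$. For $\sigma<1$, split the integral at $\sqrt\sigma$.

By (3), $e^h\le C(1+l)(1+\log_+(1/\sigma))$. The probability is therefore at most $C(1+l)^Ae^{-A^2c(1)}e^{(4-3A/4)h}\le C(ne^h)^{-\kappa}$. ∎

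### Proof of Lemma 4.1

Fix $\varepsilon'$, a number $h'\ge0$ and a set $S$ of size $k$. Apply Doob's inequality to the submartingale $\exp(\varepsilon'\|W_S(t)\|^2/8)$, $t\le2/\varepsilon'$. It gives
$$P\Big(\sup_{\varepsilon'/2\le\varepsilon\le\varepsilon'}\|\xi_S^\varepsilon\|^2>u\Big)\le2^{k/2}e^{-u/8}.$$
Take $u=\alpha(c_l(k)+h')$ and sum over $S\subset J_l$. Since $\alpha/8\ge\kappa+2$, the total is at most $n_l^{-\kappa}e^{-(\kappa+1)h'}$. This proves the first claim. For the second, take $\varepsilon'=2^{-i}\varepsilon_\circ$ and $h'=h_{\varepsilon'}$, and sum over $i,l\ge0$. ∎

### Proof of Theorem 4.2

Work on the event that (4) holds for all $l$ and all $\varepsilon\le\varepsilon_\circ$. It does not involve $\theta^\circ$, and Lemma 4.1 bounds its probability.

Fix $\varepsilon$ and $\theta^\circ$. Use Proposition 3.3 in blocks with $\|\theta^{\circ(l)}\|^2\le\sigma_l^2h$, and Proposition 3.2 in the others. The total posterior failure probability is at most $Ce^{-\kappa h}\le C|\log\varepsilon|^{-\kappa}$.

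In a block of the first kind the error is $-\theta^{\circ(l)}$. If $h>c_l(1)$, its norm is $\zeta_l$. Otherwise $(\theta^{\circ(l)})_k^*\le\sigma_l\sqrt{h/k}\le\sigma_l\gamma_{l,k}$, so its rearrangement is $\omega^{(l)}$.

In a block of the second kind, $\omega_1^{(l)}\ge\sigma_l/\sqrt{n_l}\ge n_l\sigma_le^{-n_l}$. Hence $\sigma_le^{-n_l}\mathbf 1\prec\omega^{(l)}$.

Thus $\vartheta-\theta^\circ=x+y$, with $x^{(l)}\prec C\omega^{(l)}$ and $\|y^{(l)}\|\le C\zeta_l$ for all $l$. By the classical characterisation of weak majorization, $u\prec v$ holds exactly when $u$ is a convex combination of signed permutations of $v$. Apply this in finitely many blocks and pass to the supremum. We get $N(x)\le CN(\omega)$ for every $N$, and the triangle inequality completes the proof. ∎

### Proof of Corollary 4.3

Let $\varepsilon_\circ\to0$ in Theorem 4.2. All upper bounds then follow from (6). For (iii), use $\mathfrak b_m\le r\mathfrak a_m$ and take $m=m_\varepsilon^\star$.

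For the lower bound in (ii), put $d_j=|\theta^\circ_j|\wedge s_j$, $\bar d=\max_jd_j$ and $R=\sum_jd_j^2$. Let $m$ be the last index with $|\theta_m^\circ|\ge s_m$, which exists for small $\varepsilon$. Monotonicity gives
$$R\ge\mathfrak b_m+C^{-1}\sum_{j\le m}s_j^2\ge\Phi_\varepsilon^\circ/C.$$
Also $\bar d^2\le C\Phi_\varepsilon^\circ/m_\varepsilon^\circ$. To see this, use $d_j\le s_j$ for $j\le2m^\circ_\varepsilon$, and $(\theta_j^\circ)^2\le\mathfrak b_{m_\varepsilon^\circ}/m_\varepsilon^\circ$ for larger $j$. So $R/\bar d^2\ge m_\varepsilon^\circ/C$.

Evaluate these quantities at $2^{-i-1}$, and let $\varepsilon$ range over $[2^{-i-1},2^{-i}]$. Let $G$ be the set of $j$ with $|\xi_j^\varepsilon|\le3$ throughout this range. The events $\{j\in G\}$ are independent. By Kolmogorov's inequality each has probability at least $7/9$.

Let $j\in G$ with $d_j>0$, and put $\delta=e^{-8}/8$. Within distance $d_j$ of $\theta^\circ_j$, the likelihood $e^{-(Z_j-\cdot)^2/2\varepsilon\Lambda_j}$ lies in $[e^{-8},1]$. If $[-\tau_j,\tau_j]$ comes within $\delta d_j$ of $\theta_j^\circ$, it contains an interval of length $d_j/2$ within distance $d_j$ of $\theta_j^\circ$. Hence, given the scales, the event $|\vartheta_j-\theta_j^\circ|<\delta d_j$ has posterior probability at most $4\delta e^8=\frac12$.

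By conditional independence,
$$\mathbb E\big[e^{-\|\vartheta-\theta^\circ\|^2/(\delta\bar d)^2}\,\big|\,Y^\varepsilon\big]\le\prod_{j\in G}\Big(1-\frac{d_j^2}{4\bar d^2}\Big).$$
The right side is free of $\varepsilon$ and has mean at most $e^{-R/8\bar d^2}$. Therefore
$$\mathbb E\sup_\varepsilon P_{\vartheta|Y^\varepsilon}\big(\|\vartheta-\theta^\circ\|^2\le\delta^2R/16\big)\le e^{-R/16\bar d^2}.$$
This is summable in $i$, because $m^\circ_\varepsilon/h_\varepsilon\to\infty$. Finally, $\Phi_\varepsilon^\circ$ varies by a factor of at most two on each range. ∎

### Proofs of Theorems 4.4 and 4.5

For Theorem 4.4, apply Lemma 4.1 and Proposition 3.2 with $h=0$ to the blocks $l\ge L$. They fail with total probability at most $C2^{-L}$. For $l<L$, use Proposition 3.1 with $k=1$ and $y=2L$, together with $P(\max_{j<2^L}\xi_j^2>8L)\le2^{L+1}e^{-4L}$. These bound every error in block $l$ by $C\sigma_l\sqrt L$, again with total failure probability at most $C2^{-L}$. Majorization concludes the proof.

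For Theorem 4.5, work under the joint law of the data and a posterior draw. In block $l$, the error has squared norm at most
$$C\big(\|\omega^{(l)}\|^2+g\zeta_l^2+\sigma_l^2n_le^{-2n_l}\big),$$
except with probability $C(n_le^h)^{-\kappa}$. This follows from Lemma 4.1 and Propositions 3.2 and 3.3. Proposition 3.1 with $k=n_l$ bounds the fourth moment of the norm by $C\sigma_l^4(n_l+h)^2$. By Cauchy–Schwarz and (3), the exceptional events contribute at most
$$C\varepsilon\sum_l(2\rho^22^{-\kappa/2})^l\le C\varepsilon.$$
Sum over $l$ and apply Jensen's inequality. ∎

### Proof of Theorem 3.4

In a block of size $n$, let $n'=1\vee(n/4)$. Choose disjoint cells of sizes $\lfloor\sqrt{n/k}\rfloor$, $1\le k\le n'$. Their total size is at most $n$.

Draw $\theta$ independently across cells and blocks. In cell $k$, place one entry $\pm\omega^{(l)}_k/4$ with uniform sign and position. Set all other entries to zero. Then $\theta\in\mathcal H(\theta^\circ)$.

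A cell with $\omega_k^{(l)}>0$ carries $m\ge2\vee\sqrt{n/k}$ hypotheses, and $\gamma_k^2\le5\log m$. Each likelihood ratio against zero has second moment at most $e^{\gamma_k^2/16}\le\sqrt m$. By Cauchy–Schwarz, any randomised rule identifies the hypothesis with probability at most $(\sqrt m/m)^{1/2}\le6/7$. Hence a draw from $Q_\varepsilon$ errs by at least $\omega_k^{(l)}/8$ somewhere in the cell, with probability at least $1/7$.

Let $\chi_k^{(l)}$ be $\omega_k^{(l)}/8$ times the indicator of this event for $k\le n'$, and zero for $k>n'$. Let $\omega'$ be $\omega$ restricted to $k\le n'$ in each block. The loss is at least $N(\chi)$, and
$$N(\chi)\le N(\omega')/8,\qquad\mathbb EN(\chi)\ge N(\mathbb E\chi)\ge N(\omega')/56.$$
So $P(N(\chi)\ge N(\omega')/112)\ge1/14$. Finally $N(\omega)\le4N(\omega')$, because $\omega$ is dominated by the sum of four blockwise rearrangements of $\omega'$. ∎

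### Proof of Theorem 3.5

Let $B_i$ be the event that the assumed inequality fails at $\varepsilon_i$, and let $p_i=P_0(B_i)$. Under $\theta=0$, $B_i$ depends only on $\xi^{\varepsilon_i}$. The sequences $\xi^{\varepsilon_i}$ and $\xi^{\varepsilon_{i'}}$ have coordinatewise correlation $2^{-|i-i'|}$. Expansion in Hermite polynomials (Gebelein's inequality) gives
$$|\mathrm{Cov}(\mathbb 1_{B_i},\mathbb 1_{B_{i'}})|\le2^{-|i-i'|}\sqrt{p_ip_{i'}}.$$
Hence $\mathrm{Var}\sum_{i\le m}\mathbb 1_{B_i}\le3\sum_{i\le m}p_i$. If $\sum_ip_i$ diverged, Chebyshev's inequality would show that infinitely many $B_i$ occur almost surely. This contradicts the hypothesis. So $\sum_ip_i<\infty$, and $\mathcal I=\{i\ge2:p_i\le1/i\}$ satisfies $\sum_{i\notin\mathcal I}1/i<\infty$.

For $i\in\mathcal I$ and $\varepsilon=\varepsilon_i$ we have $p_i\le3e^{-h_\varepsilon}$. Suppose that
$$\sum_j\theta_j^2/s_j^2\le h_\varepsilon/2.\tag{17}$$
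Cauchy–Schwarz gives $P_\theta(B_i)\le(3e^{-h_\varepsilon/2})^{1/2}$. So, uniformly under (17),
$$\mathbb E_\theta Q_\varepsilon\big(\|\cdot-\theta\|\ge\|\theta\|-\sqrt{\Gamma\varepsilon h_\varepsilon}\,\big|\,Y^\varepsilon\big)\ge\tfrac12-o(1).\tag{18}$$

*(i)* Since $\sigma_l^2\asymp\varepsilon2^{2al}$, there is $\delta=\delta(\lambda)\in(0,1)$ such that the blocks with $\sigma_l^2h_\varepsilon\le\delta\Delta_\varepsilon$ contribute at most $\Delta_\varepsilon/2$ to $\Delta_\varepsilon$. On the other blocks with $\zeta_l>0$, set
$$\theta^{(l)}=\sqrt{\delta/2}\;\zeta_l\,\theta^{\circ(l)}/\|\theta^{\circ(l)}\|,$$
and set $\theta=0$ elsewhere. Then $\theta\in\mathcal H(\theta^\circ)$, (17) holds, and $\|\theta\|^2\ge\delta\Delta_\varepsilon/4$.

For each fixed non-zero block, eventually $\zeta_l^2=\sigma_l^2h_\varepsilon$. As $\theta^\circ$ has infinite support, $\Delta_\varepsilon/(\varepsilon h_\varepsilon)\to\infty$. Now (18) gives the claim.

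*(ii)* Fix $j$ with $\sqrt{\Lambda_j/2}\ge1+\sqrt\Gamma$. Let $\theta^\varepsilon$ have the single non-zero entry $s_j\sqrt{h_\varepsilon/2}$, at position $j$. Then $\Phi_\varepsilon^\circ(\theta^\varepsilon)\le\varepsilon\sum_{k\le j}\Lambda_k$, and (18) applies. ∎

## References

- Abramovich, F., Benjamini, Y., Donoho, D. & Johnstone, I. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34.
- Agapiou, S. & Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. arXiv:2308.04916.
- Agapiou, S., Castillo, I. & Egels, P. (2025). Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543.
- Agapiou, S., Castillo, I. & Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.
- Belitser, E. (2017). On coverage and local radial rates of credible sets. *Ann. Statist.* 45; arXiv:1407.5232.
- Birgé, L. & Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
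- Brown, L. & Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Castillo, I. & van der Vaart, A. (2012). Needles and straw in a haystack. *Ann. Statist.* 40.
- Gao, C. & Zhou, H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* 44.
- Hannan, E. & Quinn, B. (1979). The determination of the order of an autoregression. *J. R. Stat. Soc. B* 41.
- Hoffmann, M., Rousseau, J. & Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43.
- Johannes, J., Simoni, A. & Schenk, R. (2016). Adaptive Bayesian estimation in indirect Gaussian sequence space models. Workshop on Inverse Problems, whose numbering we cite. Article version: *Ann. Econ. Stat.* 137 (2020); arXiv:1502.00184.
- Johnstone, I. & Paul, D. (2014). Adaptation in some linear inverse problems. *Stat* 3.
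- Kirichenko, A. & Grünwald, P. (2020). Minimax rates without the fixed sample size assumption. Preprint.
- Knapik, B., Szabó, B., van der Vaart, A. & van Zanten, J. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Relat. Fields* 164.
- Marshall, A. & Olkin, I. (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62.
- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- Schmidt-Hieber, J. (2015). On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.
- Su, W. & Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.
- van der Pas, S. & Grünwald, P. (2018). Almost the best of three worlds. *Statist. Sinica* 28.
- Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92.
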